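# An order condition for graph-constrained instrumental variable regression that holds for every gene network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao et al. (2019) select causal genes by regressing a trait on genetically predicted expression, using an $\ell_1$ penalty and a quadratic penalty on the edges of a signed gene network. We ask how far the network can make up for a shortage of instruments, allowing the network and the tuning parameters to depend on the data and even on the truth. Apart from a boundary case, one linear program decides whether any network can return a given sign pattern.

This yields lower bounds for every first stage. For $s\ge10$ and large $p/s$, returning all patterns of at most $s$ among $p$ genes requires on the order of $s\log(p/s)$ instruments. If each gene has at most $r\le\log\{p/(54s)\}$ instruments, it requires on the order of $rs(p/s)^{1/r}$. The first order is attained, with sign consistency, by a network chosen from the truth. The second suffices for every pattern to be returnable if $7r$ instruments per gene are allowed.

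For independent Gaussian genetic effects, uncorrelated instruments, an accurate first stage, equal causal effect sizes and $p/s\to\infty$, the best network has the sharp threshold $2s\log(p/s)$. At a fraction $\gamma<1$ of this threshold, giving all causal genes their correct signs forces asymptotically at least $s(1-\sqrt\gamma)^2/(4\gamma)$ false discoveries.

**Keywords:** gene network; graph-constrained penalization; instrumental variable regression; lower bound; order condition; sign consistency

## 1 | INTRODUCTION

Genetical genomics studies record genotypes, gene expression and a trait on the same individuals. Unmeasured factors can affect both expression and the trait, so genetic variants are used as instrumental variables (IVs). Lin et al. (2015) developed a two-stage penalized regression for this setting, and Zhu (2018) and Gold et al. (2020) studied its estimation error and its use for inference. The classical order condition requires at least as many instruments as regressors. Sparsity of the causal effects relaxes this requirement (Pfister and Peters, 2022), and one may hope that knowledge of a gene network relaxes it much further.

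Gao et al. (2019) added to the second stage a network penalty of the kind introduced by Li and Li (2008, 2010). They proved sign consistency under a graphical irrepresentable condition. Their theorem does not need the predicted expression of the causal genes to be linearly independent, so it allows fewer instruments than causal genes. Like the results of Li and Li (2010), Huang et al. (2011) and Hebiri and van de Geer (2011), it gives sufficient conditions for a given network. It leaves open what a better network, or a weaker condition, could achieve.

Much more is known without a network. The LASSO essentially needs the irrepresentable condition (Zhao and Yu, 2006), and with independent Gaussian covariates it needs about $2s\log p$ observations to select $s$ of $p$ variables (Wainwright, 2009). Jia and Yu (2010) and Ke and Wang (2022) studied the elastic net. Sepehri and Harris (2017) and Schneider and Tardivel (2022) characterized the sign patterns that the LASSO can return. For any design, returning all patterns of size $s$ requires rank of order $s\log(p/s)$ (Linial and Novik, 2006; Foucart et al., 2010). These lower bounds do not transfer, because a network can return patterns that the LASSO cannot. We know of no earlier lower bound that covers all signed, weighted networks.

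In this paper we characterize, up to a boundary case, the patterns that some network can return. We then prove an order condition that holds at every sample size, for every first-stage estimator and under any confounding. Under the sparse first stage assumed by Gao et al. (2019), with a fixed number of instruments per gene, the required number of instruments is polynomial in $p$. We also give constructions that show how tight the bounds are, and a sharp threshold for Gaussian genetic effects.

Section 2 gives the model and the theorems, Section 3 gives examples, and Section 4 discusses their scope. All proofs are in the Supporting Information at the end.

## 2 | STATISTICAL METHODS AND THEORY

### 2.1 | Motivation and the model

Let $Y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$ and $G\in\mathbb R^{n\times q}$ contain the trait, the expression measurements and the genotypes. The model is

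$$Y=X\beta+\eta,\qquad X=G\Gamma+\epsilon, \tag{1}$$

where $\eta$ and $\epsilon$ may be correlated. We call the column $\Gamma_j$ the *profile* of gene $j$. The first stage computes $\hat\Gamma$ from $(G,X)$ and sets $\hat X=G\hat\Gamma$. The second stage of Gao et al. (2019) minimizes

$$Q(b)=\frac1{2n}\|Y-\hat Xb\|_2^2+\mu_1\|b\|_1+\mu_2b^TLb,\qquad b^TLb=\sum_{k<l}|w_{kl}|\{b_k-\operatorname{sign}(w_{kl})b_l\}^2, \tag{2}$$

with $\mu_1>0$ and $\mu_2\ge0$. A *network* is any choice of real weights $w_{kl}$.

A *pattern* is a vector $z\in\{-1,0,1\}^p$ with support $S$ and size $s=|S|$, where $1\le s<p$. Genes outside $S$ are called null. The pattern is *selectable* if, for some $Y$, some network and some $(\mu_1,\mu_2)$, a minimizer of (2) has sign vector $z$. If $\operatorname{sign}(\beta)$ is not selectable, then no rule for choosing the network or the tuning parameters can recover it.

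For positive results we use a stronger notion, in the following regime.

**(A)** The parameters $p,q,\Gamma,\beta$ are fixed and $n\to\infty$. In probability, $G^TG/n\to\Sigma_G$, $\hat\Gamma\to\Gamma$ and $G^T(\epsilon\beta+\eta)/n\to0$.

For Gaussian errors and nonsingular $\Sigma_G$, a LASSO first stage with vanishing penalties satisfies (A). Write $C=\Gamma^T\Sigma_G\Gamma$. We call $\beta$ *recoverable* if, for every $\varepsilon>0$, there are a network and tuning parameters, depending only on $(C,\beta,\varepsilon)$, with the following property. With probability tending to one, (2) has a unique minimizer $\hat\beta$, it has the signs of $\beta$, and $\|\hat\beta-\beta\|_\infty<\varepsilon$.

### 2.2 | Masking by null genes

For a matrix $A$ with $p$ columns, define the *masking index*

$$\theta(A,z)=\min\big\{\max(\|u\|_\infty,\ \|u\|_1/s):\ u_S=0,\ Au=Az\big\}, \tag{3}$$

with $\theta=\infty$ if no such $u$ exists. This is a linear program. A value below one means that null genes reproduce the signed sum of the causal columns, with each weight below one and total weight below $s$. Clearly $\theta(\hat X,z)\le\theta(\hat\Gamma,z)$.

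Let $\|x\|_{(s)}$ be the sum of the $s$ largest absolute entries of $x$, or $\|x\|_1$ if $x$ has fewer than $s$ entries. The compact convex set $\{Au:u_S=0,\|u\|_\infty\le1,\|u\|_1\le s\}$ has support function $\xi\mapsto\|A_{S^c}^T\xi\|_{(s)}$. Separation and compactness therefore give

$$\theta(A,z)>1\iff z^TA^T\xi>\|A_{S^c}^T\xi\|_{(s)}\ \text{ for some }\xi, \tag{4}$$

$$z^TA^T\xi<\|A_{S^c}^T\xi\|_{(s)}\ \text{ for every unit }\xi\ \implies\ \theta(A,z)<1. \tag{5}$$

### 2.3 | Theoretical results

**Theorem 1.** *Let $\hat X$ be any matrix and $z$ any pattern.*

*(a) If $\theta(\hat X,z)<1$, then $z$ is not selectable.*

*(b) If $\theta(\hat X,z)>1$, then $z$ is selectable, as the sign vector of a unique minimizer.*

**Remark 1.** No weakening of the graphical irrepresentable condition can cover a pattern with $\theta<1$. Part (a) uses the loss only through the fact that it depends on $\hat Xb$. Hence all our negative results also hold for the logistic loss, which Gao et al. (2019) suggest as an extension.

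The next theorem shows that masked patterns cannot be avoided when instruments are few.

**Theorem 2.** *Let $A$ be any real matrix with $p$ columns, and let $h$ be a positive integer. Suppose that one of the following holds.*

*(a) $5\operatorname{rank}(A)\le h\log\{p/(108h)\}$.*

*(b) $A$ has $q$ rows and at most $r$ nonzero entries per column, $h\ge5$, $1\le r\le\log\{p/(108h)\}$, and*

$$q\le\frac{rh}{70}\Big(\frac p{108h}\Big)^{1/r}.$$

*Then some pattern $z$ with $h<|S|\le2h$ has $\theta(A,z)\le2/3$.*

**Remark 2.** Part (a) applies to $\hat X$, whose rank is at most $\min(n,q)$. Part (b) applies to $\hat\Gamma$, and $q$ may be taken as the number of variants that the first stage retains. Both remain valid if the columns of $\hat X$ are centered and rescaled. The masked pattern is determined by $(G,X)$, before the trait is seen. The bounds in the abstract follow by taking $h=\lfloor s/2\rfloor$.

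**Remark 3.** The packing argument of Foucart et al. (2010, Lemma 2.4) produces a kernel vector that defeats $\ell_1$ minimization. That is not enough here. To defeat every network we need a kernel vector whose largest entries are *exactly tied* in magnitude and carry more than half of its $\ell_1$ norm. The additional step is a volume comparison (Lemma 2), which keeps the masking genes disjoint from the masked ones. Nelson and Nguyen (2013) proved related lower bounds on column sparsity for restricted isometries.

The failure also occurs for a fixed parameter, however large the sample.

**Corollary 1.** *Suppose that $\Gamma$ has rank $q$, and that (a) or (b) of Theorem 2 holds for $\Gamma$ with $p-q$ in place of $p$. Then there is a pattern $z$ of size at most $2h$ with the following property. If $\hat\Gamma\to\Gamma$ in probability, the probability that $z$ is selectable tends to zero.*

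This is not a failure of identification. For $\Gamma$ in general position, $4h$ instruments identify every $\beta$ with at most $2h$ nonzero entries.

To see how tight Theorem 2 is, consider two conditions on $z=\operatorname{sign}(\beta)$.

**(N1)** $C_{SS}$ is invertible and $\|C_{S^cS}C_{SS}^{-1}z_S\|_{(s)}<s$.

**(N2)** $\beta=b_0z$ for some $b_0>0$, and $\|C_{S^cS}z_S\|_{(s)}<z^TCz$.

The irrepresentable condition asks that the largest absolute entry of $C_{S^cS}C_{SS}^{-1}z_S$ be below one. Condition (N1) asks this only of the average of the $s$ largest. Condition (N2) allows $C_{SS}$ to be singular.

**Theorem 3.** *(a) Under (A), either (N1) or (N2) implies that $\beta$ is recoverable.*

*(b) There is an absolute constant $c_0$ such that, if $p\ge2s$ and $q\ge c_0s\log(ep/s)$, then for some $\Gamma\in\mathbb R^{q\times p}$ every nonzero $\beta$ with at most $s$ nonzero entries is recoverable under (A) with $\Sigma_G=I$.*

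*(c) For $p\ge2s$ and every integer $r\ge1$, there is a matrix $\Gamma$ with $7r$ nonzero entries per column and at most $1100\,rs(p/s)^{1/r}$ rows such that $\theta(\Gamma,z)\ge3/2$ for all patterns of size at most $s$.*

In (c), all these patterns are selectable when $\hat X=G\Gamma$ and $G$ has full column rank.

Theorem 2 concerns the worst pattern. Our last result concerns a prescribed pattern $z$. The causal profiles are arbitrary, so they may share all of their variants. Put

$$t=\sqrt{2\log(p/s)},\qquad \rho=\|\Gamma z\|_2/s,$$

so that $\rho$ is the length of the average signed causal profile.

**Theorem 4.** *Let the null profiles be independent $N(0,I_q)$ vectors, independent of $\Gamma_S$. Suppose that $p/s\to\infty$ and $\rho/t\to\rho_0$ in probability.*

*(a) Suppose that $\rho_0<1$ and $q/(st^2)\to\gamma<\infty$. Fix $K\ge0$ with $4K\gamma<(1-\rho_0)^2$ and a sequence $\delta=o(t)$. With probability tending to one, the following holds simultaneously for all $n$, $G$, $Y$, networks and tuning parameters, and all $\hat\Gamma$ with $\max_j\|\hat\Gamma_j-\Gamma_j\|_2\le\delta$. Every minimizer of (2) that has the signs $z_S$ on $S$ also selects more than $Ks$ null genes.*

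*(b) If $\rho_0>1$, then with probability tending to one $\Gamma$ is such that every $\beta=b_0z$, $b_0>0$, is recoverable under (A) with $\Sigma_G=I$.*

## 3 | EXAMPLES

**A single shared variant.** If $q=1$, then $\theta(\Gamma,z)=|\Gamma z|/\|\Gamma_{S^c}\|_{(s)}$. Suppose that two causal genes have $\beta_1=\beta_2>0$ and genetic effects 1 and 3, and that at least two null genes are present, all with genetic effect $c>0$. With an exact first stage, the LASSO never returns the true pattern, since its optimality conditions would require the two causal scores to be equal. By (N2), a network recovers $\beta$ when $c<2$. By Theorem 1, none can when $c>2$.

**Independent profiles.** If the causal profiles are also independent $N(0,I_q)$, then $\rho^2\sim\chi_q^2/s$ and $\rho_0=\sqrt\gamma$. The threshold for the best network is therefore

$$q=2s\log(p/s).$$

This is the threshold of noiseless $\ell_1$ recovery (Donoho and Tanner, 2009). Compared with the LASSO threshold $2s\log p$, an oracle network saves only the factor $\log p/\log(p/s)$.

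At a fraction $\gamma<1$ of the threshold, Theorem 4(a) applies to every $K<(1-\sqrt\gamma)^2/(4\gamma)$. For example, if $\gamma<1/9$, any fit that gives all causal genes their correct signs has more false than true discoveries. Su et al. (2017) proved a related trade-off for the LASSO under linear sparsity.

**Shared profiles.** Suppose that the causal genes form $m$ equal groups, each with one common signed $N(0,I_q)$ profile, independently across groups. Then $\rho^2\sim\chi_q^2/m$, and the threshold is $q=2m\log(p/s)$. The saving comes from sharing variants, which is the situation simulated by Gao et al. (2019).

**A perfect network.** Divide the genes into $p/s$ known cliques of size $s$, with independent Gaussian profiles. Let $\beta$ be a nonzero constant on one clique and zero elsewhere, so that $L\beta=0$. With $q=2$, the clique sums of the profiles are almost surely pairwise nonparallel, so $\Gamma$ and $\Gamma\beta$ determine $\beta$. Two instruments thus identify the causal clique, whereas (2) needs asymptotically at least $2s\log(p/s)$ to select it.

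## 4 | DISCUSSION

A network in (2) can average evidence over the causal genes, and it can offset a limited number of strongly correlated null genes. It cannot offset $s$ null genes whose average score exceeds the causal average. The reason is that a quadratic edge penalty has zero slope when both of its genes are at zero, so edges among null genes do nothing to keep them out of the model.

The results concern the support of the minimizer of (2). They do not restrict thresholded estimators, absolute-difference edge penalties, concave penalties, or a general nonnegative definite $L$, such as a degree-normalized Laplacian. The networks in our positive results depend on the truth, so they are benchmarks and not procedures. The constants in Theorem 2 are not optimized, and the theorem does not apply at the dimensions simulated by Gao et al. (2019), where $p=q$.

For sparse first stages, the factor 7 between Theorems 2(b) and 3(c) remains. We have also not shown that recoverability, as opposed to selectability, is possible at that order.

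## SUPPORTING INFORMATION

### Appendix A | Proof of Theorem 1

**Part (a).** Suppose that a minimizer $b$ has sign $z$. Take $u$ attaining (3) and put $d=u-z$. Since $\hat Xd=0$, the loss is constant along $b+\tau d$. The right derivative of $\|b+\tau d\|_1$ at zero is $\|u\|_1-s<0$.

An edge with sign $\sigma$ contributes $2|w_{kl}|(b_k-\sigma b_l)(d_k-\sigma d_l)$ to the derivative of the quadratic penalty. There are three cases.

- If $k,l\notin S$, the contribution is zero.
- If $k\in S$ and $l\notin S$, it is at most $-2|w_{kl}||b_k|(1-|u_l|)\le0$.
- If $k,l\in S$, it is zero when $z_k=\sigma z_l$, and it equals $-4|w_{kl}|(|b_k|+|b_l|)$ otherwise.

Thus $Q$ strictly decreases along $d$, a contradiction. The sign computation is a discrete form of Kato's inequality.

**Part (b).** For $g\in\mathbb R^p$ and $\mu>0$, put

$$\kappa(g,\mu)=z^Tg-s\mu-\sum_{j\notin S}(|g_j|-\mu)_+,\qquad e_k=z_kg_k-\mu\quad(k\in S).$$

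Call $(g,\mu)$ *admissible* if $0<\kappa(g,\mu)<\mu$ and every $e_k\ne0$. This condition is open and is invariant under joint positive scaling of $g$ and $\mu$.

If $z^Tg>\|g_{S^c}\|_{(s)}$, an admissible $\mu$ exists. Indeed, the standard identity

$$\|x\|_{(s)}=\min_{\mu\ge0}\Big\{s\mu+\sum_j(|x_j|-\mu)_+\Big\} \tag{6}$$

shows that the continuous concave function $\kappa(g,\cdot)$ is positive somewhere. It tends to $-\infty$, so it has a largest root, which is positive. All but finitely many $\mu$ in a small interval to the left of this root are admissible.

**Lemma 1.** *Let $(g,\mu)$ be admissible. Let $b$ have sign $z$, with $|b_k|>|b_l|$ whenever $e_k>0>e_l$. Then there is a network for which $L_{SS}$ is positive definite,*

$$(g-Lb)_S=\mu z_S,\qquad\text{and}\qquad\|(g-Lb)_{S^c}\|_\infty<\mu. \tag{7}$$

*Proof.* For $j\notin S$, let $y_j$ have the sign of $g_j$ (positive if $g_j=0$) and magnitude

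$$|y_j|=(|g_j|-\mu)_++\kappa(g,\mu)/(p-s).$$

Then $y_j\neq0$, $|g_j-y_j|<\mu$ and $\sum_{j\notin S}|y_j|=\sum_{k\in S}e_k$.

Let $P=\{k\in S:e_k>0\}$ and $D=\sum_{k\in P}e_k>0$. Define $D_l=-e_l$ for $l\in S\setminus P$ and $D_l=|y_l|$ for $l\notin S$. These positive numbers sum to $D$. For $k\in P$ and $l\notin P$, put $f_{kl}=e_kD_l/D$ and create an edge with

$$|w_{kl}|=\frac{f_{kl}}{|b_k|-|b_l|},\qquad \operatorname{sign}(w_{kl})=\begin{cases}z_kz_l,&l\in S,\\-z_k\operatorname{sign}(y_l),&l\notin S.\end{cases}$$

This edge adds $z_kf_{kl}$ to $(Lb)_k$. It adds $-z_lf_{kl}$ to $(Lb)_l$ if $l\in S$, and $\operatorname{sign}(y_l)f_{kl}$ otherwise. Summing gives $(Lb)_k=z_ke_k$ on $S$ and $(Lb)_j=y_j$ off $S$, which is (7).

Finally, let $x$ be supported on $S$ with $x^TLx=0$. The edges to null genes force $x_P=0$, and the remaining edges then force $x=0$. ∎

By (4), there is $\xi$ such that $g=\hat X^T\xi$ satisfies $z^Tg>\|g_{S^c}\|_{(s)}$. Choose an admissible $\mu$. Set $b_k=2z_k$ if $e_k>0$, $b_k=z_k$ if $e_k<0$, and $b_{S^c}=0$. Take the network of Lemma 1, with $\mu_1=\mu$, $\mu_2=1/2$ and $Y=\hat Xb+n\xi$.

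Then (7) is the optimality condition for $b$ in (2). Its strict inequality forces every minimizer to vanish off $S$. Since $L_{SS}$ is positive definite, the minimizer is unique. ∎

### Appendix B | Proofs of Theorem 2 and Corollary 1

Let $\nu=\operatorname{rank}(A)$, and let vol denote Lebesgue measure on the column space of $A$. For $B\subset\{1,\dots,p\}$, define

$$\mathcal K_B=\{Au:\ \operatorname{supp}(u)\subset B,\ \|u\|_\infty\le1,\ \|u\|_1\le h\}.$$

Write $\mathcal K$ when $B$ contains all genes. These sets are convex and symmetric, and $\operatorname{vol}(\mathcal K)>0$.

**Lemma 2.** *If $\nu\ge1$ and $\nu+h\le p/4$, then some $B$ of size $\lceil p/2\rceil$ has $\operatorname{vol}(\mathcal K_B)\ge3^{-(\nu+h)}\operatorname{vol}(\mathcal K)$.*

*Proof.* Fix $x\in\mathcal K$. Among the minimizers of $\|u\|_1$ subject to $Au=x$ and $\|u\|_\infty\le1$, choose one with the fewest coordinates satisfying $0<|u_j|<1$.

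There are at most $\nu$ such coordinates. Otherwise a nonzero kernel vector is supported on them. Moving along it, in a direction that does not increase $\|u\|_1$, brings one of them to $0$ or $\pm1$, a contradiction. Also, at most $h$ coordinates have $|u_j|=1$. Hence $u$ has at most $\nu+h$ nonzero entries.

A uniformly random $B$ of size $\lceil p/2\rceil$ contains this support with probability at least

$$\prod_{i=0}^{\nu+h-1}\frac{p/2-i}{p-i}\ge3^{-(\nu+h)}.$$

Integrating over $x\in\mathcal K$ gives $E\operatorname{vol}(\mathcal K_B)\ge3^{-(\nu+h)}\operatorname{vol}(\mathcal K)$. ∎

**Part (a).** The case $\nu=0$ is trivial. Otherwise the hypothesis gives $h<p/108$ and $\nu\le p/540$, so Lemma 2 provides a set $B$.

We use Lemma 2.3 of Foucart et al. (2010): a set of $N>h$ elements has at least $\{N/(4h)\}^{h/2}$ subsets of size $h$ whose pairwise intersections have size less than $h/2$. Apply this to $B^c$, which has at least $p/3$ elements. The resulting family $\mathcal U$ satisfies

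$$|\mathcal U|\ge\Big(\frac p{12h}\Big)^{h/2}=3^h\Big(\frac p{108h}\Big)^{h/2}\ge3^he^{5\nu/2}>3^h12^\nu.$$

The sets $A\mathbf 1_U+\mathcal K_B/3$, for $U\in\mathcal U$, lie in $(4/3)\mathcal K$. If they were disjoint, comparing volumes would give

$$|\mathcal U|\le4^\nu\frac{\operatorname{vol}(\mathcal K)}{\operatorname{vol}(\mathcal K_B)}\le3^h12^\nu.$$

So two of them meet, and $A(\mathbf 1_U-\mathbf 1_V)\in(2/3)\mathcal K_B$ for some $U\ne V$. The pattern $z=\mathbf 1_U-\mathbf 1_V$ has size in $(h,2h]$, and its support is disjoint from $B$. Therefore $\theta(A,z)\le2/3$.

**Part (b).** Put $\ell=r\lfloor h/5\rfloor$, so that $\ell\ge r$ and $rh/9\le\ell\le rh/5$. If $q\le\ell$, part (a) applies directly.

Otherwise choose $\ell$ rows uniformly at random. They contain the support of any given column with probability at least

$$\binom\ell r\Big/\binom qr\ge\Big(\frac\ell{eq}\Big)^r\ge e^r\,\frac{108h}p,$$

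where we used $70/9>e^2$. Hence some $p_0\ge108he^r$ columns are supported on a common set of $\ell$ rows. Their rank is at most $\ell$, and $5\ell\le rh\le h\log\{p_0/(108h)\}$. Apply part (a) to these columns. Restoring the other columns cannot increase $\theta$. ∎

**Corollary 1.** Set aside $q$ linearly independent columns, indexed by $J$, and apply Theorem 2 to the others. This gives $z$ and $u$, both zero on $J$, with $u_S=0$, $\Gamma u=\Gamma z$ and $\max(\|u\|_\infty,\|u\|_1/s)\le2/3$.

For $\hat\Gamma$ near $\Gamma$, add $\hat\Gamma_J^{-1}\hat\Gamma(z-u)$ to the coordinates $J$ of $u$. The new vector is feasible in (3) for $\hat\Gamma$, and the correction tends to zero. Thus $\theta(\hat X,z)\le\theta(\hat\Gamma,z)<1$ with probability tending to one, and Theorem 1(a) applies. ∎

### Appendix C | Proof of Theorem 3

**Part (a).** We find $b$ arbitrarily close to $\beta$ such that Lemma 1 applies with $g=C(\beta-b)$.

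Under (N1), set $b_S=\beta_S-\tau C_{SS}^{-1}z_S$ and $b_{S^c}=0$, with $\tau>0$ small. Then $b$ has sign $z$, $g_S=\tau z_S$ and $z^Tg>\|g_{S^c}\|_{(s)}$. For an admissible $\mu$, the $e_k$ are equal and have a positive sum. The ordering requirement in Lemma 1 is therefore empty.

Under (N2), choose $\mu_0$ such that $(Cz,\mu_0)$ is admissible, and let $P$ be its set of indices with $e_k>0$. Let $z^P$ equal $z$ on $P$ and zero elsewhere. For small $\omega>0$, the pair $(C(z-\omega z^P),\mu_0)$ is admissible with the same set $P$. Put $b=\beta-\tau(z-\omega z^P)$ and $\mu=\tau\mu_0$, with $\tau>0$ small. Then $|b_k|=b_0-\tau(1-\omega)$ on $P$ and $|b_k|=b_0-\tau$ on $S\setminus P$, as required.

In either case use the network of Lemma 1, with $\mu_1=\mu$ and $\mu_2=1/2$. By (A), $\hat C=\hat X^T\hat X/n\to C$ and $\hat c=\hat X^TY/n\to C\beta$ in probability. Define

$$\hat\beta_S=(\hat C_{SS}+L_{SS})^{-1}(\hat c_S-\mu z_S),\qquad\hat\beta_{S^c}=0.$$

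By (7), $\hat\beta\to b$ in probability. With probability tending to one, it therefore has sign $z$ and satisfies the strict optimality inequalities off $S$. It is then the unique minimizer, as in Appendix A.

**Part (b).** For $q\ge c_0s\log(ep/s)$, there is $\Gamma$ such that all principal submatrices of $C=\Gamma^T\Gamma$ of order $2s$ have eigenvalues in $[2/3,4/3]$ (Baraniuk et al., 2008). For disjoint $S$ and $T$ with $|T|\le|S|\le s$,

$$\|C_{TS}C_{SS}^{-1}z_S\|_1\le\sqrt{|T|}\cdot\tfrac13\cdot\tfrac32\cdot\sqrt{|S|}\le|S|/2.$$

Thus (N1) holds for every pattern of size at most $s$.

**Part (c).** We use the standard random construction of an expander. Take $7r$ blocks of $R=\lceil156s(p/s)^{1/r}\rceil$ rows each. In every column, place a single 1 in each block, independently and uniformly.

Expose the $7ri$ ones of $i\le2s$ given columns in turn. Each falls in an occupied row with conditional probability at most $i/R$. The probability that some $i$ columns have at least $ri$ such repeats is at most

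$$\Big\{\frac{ep}i\Big(\frac{7ei}R\Big)^r\Big\}^i\le\Big\{\frac{ep}{2s}\Big(\frac{14es}R\Big)^r\Big\}^i\le3^{-i}.$$

These bounds sum to less than one. So there is a matrix in which any $i\le2s$ columns cover at least $6ri$ rows. It has $7rR\le1100rs(p/s)^{1/r}$ rows.

We now use the following result (Berinde et al., 2008; Foucart and Rauhut, 2013, Chapter 13). Suppose that a binary matrix has $d$ ones per column, and that any $i\le2s$ columns cover at least $(1-\varepsilon)di$ rows, with $\varepsilon<1/6$. Then every kernel vector $v$ satisfies

$$\|v_S\|_1\le\frac{2\varepsilon}{1-4\varepsilon}\|v_{S^c}\|_1\qquad(|S|\le s).$$

Taking $\varepsilon=1/7$ and $v=z-u$ gives $\|u\|_1\ge3|S|/2$ for every $u$ feasible in (3). ∎

### Appendix D | Proof of Theorem 4

Write $T_k(\xi)=\|\Gamma_{S^c}^T\xi\|_{(k)}$, with $T_0=0$.

**Lemma 3.** *Suppose that $p/s\to\infty$ and $q=O(st^2)$, and fix a positive integer $K_0$. With probability tending to one, uniformly over unit vectors $\xi$ and $k\le K_0s$,*

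$$kt-o(st)\le T_k(\xi)\le kt+\sqrt{kq}+o(st).$$

*Proof.* For the upper bound, $T_k(\xi)$ is at most the largest norm of a signed sum of $k$ null profiles. There are at most $(2ep/k)^k$ such sums. By Gaussian concentration, each has norm above $\sqrt k(\sqrt q+x)$ with probability at most $e^{-x^2/2}$.

Take $x^2=2k\log(2e^2p/k)+2t$. The total failure probability is at most $\sum_{k\geq1}e^{-k-t}\to0$. Moreover,

$$\sqrt k\,x\le kt+k\sqrt{2\log_+(2e^2s/k)}+\sqrt{2kt}=kt+o(st).$$

For the lower bound, put $k_0=K_0s$ and fix $\varepsilon\in(0,1)$. For a fixed unit $\xi$, the number of null genes with $|\Gamma_j^T\xi|>(1-\varepsilon)t$ is binomial. Its mean $M$ is eventually at least $s(p/s)^\varepsilon$. The count is at least $M/2\ge k_0$ except with probability $e^{-M/8}$.

The unit sphere has an $\varepsilon$-net with at most $(3/\varepsilon)^q=\exp\{O(st^2)\}$ points, and $M/(st^2)\to\infty$. Thus, with probability tending to one, $T_{k_0}\ge(1-\varepsilon)k_0t$ on the whole net.

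The function $T_{k_0}$ is a seminorm, and the upper bound shows that it is $O(k_0t)$ on the sphere. Hence $T_{k_0}\ge\{1-O(\varepsilon)\}k_0t$ on the sphere, with an implied constant independent of $\varepsilon$. Finally, $T_k\ge(k/k_0)T_{k_0}$ for $k\le k_0$. Let $\varepsilon$ tend to zero slowly. ∎

**Part (a).** Work on the event of Lemma 3, with $K_0\ge2K+1$, and on the event $\rho=(\rho_0+o(1))t$. Suppose that a minimizer has sign vector $z'$, equal to $z$ on $S$, and selects a set $F$ of $f\le Ks$ null genes.

By Theorem 1(a), $\theta(\hat\Gamma,z')\ge1$. By (5), some unit $\xi$ satisfies

$$z'^T\hat\Gamma^T\xi\ge\|\hat\Gamma_{(S\cup F)^c}^T\xi\|_{(s+f)}.$$

Replacing $\hat\Gamma$ by $\Gamma$ changes each side by at most $(s+f)\delta=o(st)$. The left side is then at most $s\rho+T_f(\xi)$.

The right side is at least $T_{s+2f}(\xi)-T_f(\xi)$. To see this, take the $s+2f$ largest absolute null scores and discard $f$ of them, including all that belong to $F$. Lemma 3 now gives

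$$s\rho\ge T_{s+2f}(\xi)-2T_f(\xi)-o(st)\ge st-2\sqrt{fq}-o(st)\ge st\{1-2\sqrt{K\gamma}-o(1)\}.$$

This contradicts $4K\gamma<(1-\rho_0)^2$ for all sufficiently late terms of the sequence.

**Part (b).** Put $a=\Gamma z$. Given $\Gamma_S$, we have $C_{S^cS}z_S=\|a\|_2N$ with $N\sim N(0,I_{p-s})$, while $z^TCz=\|a\|_2\,s\rho$. Also,

$$E\sum_j(|N_j|-t)_+\le p\sqrt{2/\pi}\,e^{-t^2/2}\le s.$$

By (6) and Markov's inequality, $\|N\|_{(s)}\le st+O_P(s)$. Since $\rho_0>1$, this is below $s\rho$ with probability tending to one. Thus (N2) holds, and Theorem 3(a) completes the proof. ∎
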